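\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydefinition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Book}{\textsc{Book}}

\title{Online Scheduling with Calibrations Is as Good as Offline When Job Windows Are Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with deadlines arrive online and must run on calibrated machines, of which there is an unlimited supply. A calibration becomes usable $\lambda$ steps after it is started and then lasts $T$ steps. The cost is the number of calibrations. Chen and Zhang call a unit job $\alpha$-long if its window has length at least $\lambda+\alpha T$, and they obtain the competitive ratio $\lceil 1/\alpha\rceil+1$ for such jobs. We ask whether long windows can remove the cost of being online altogether.

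They can. If every window has length at least $\lambda+T$, a deterministic online algorithm uses \emph{exactly} the optimal number of calibrations. The same holds for arbitrary processing times, with preemption and migration, if every job has laxity at least $\lambda+T-1$. The threshold is sharp: for all $\lambda\ge0$ and $T\ge2$, windows one step shorter force a deterministic ratio of $2$. For a given $\alpha\in(0,1]$ we obtain the ratio $\lceil 1/\alpha\rceil$. This is optimal, even for randomized algorithms, when $T$ is large and $\lambda\ge(1-\alpha)T$.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Precision equipment can be trusted only for a limited period after it has been calibrated, and calibrations are expensive. Bender et al.~\cite{Bender} turned this into a scheduling problem: meet all deadlines with as few calibrations of length $T$ as possible. Chen and Zhang~\cite{CZ} studied the online version in which machines are unlimited and each calibration needs an activation time of $\lambda$ steps.

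Their analysis separates unit jobs by the length of their windows. A job is $\alpha$-long if its window has length at least $\lambda+\alpha T$, where $0<\alpha<1$. In general the competitive ratio can grow linearly with $\lambda$, but for $\alpha$-long jobs they obtain $\lceil1/\alpha\rceil+1$, whatever $\lambda$ is. In their work $\alpha$ is a tuning parameter, eventually set to $1/3$.

We treat $\alpha$ as a property of the workload. A testing facility can require its customers to submit jobs some time before they are due, and it should know what such a rule buys. \emph{Is there a window length beyond which knowing the future is worth nothing?} There are two reasons to doubt it. First, an offline schedule can serve a job in the first $\lambda$ steps of its window, on a calibration started before the job existed. Second, every calibration affects the best position of the next one, so the best choice now might depend on jobs arbitrarily far ahead. We show that the answer is nevertheless yes, and we find the exact length.

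As in~\cite{CZ}, an algorithm is \textbf{\textit{$c$-competitive}} if its cost is at most $c\cdot\OPT+a$ on every instance, with $a$ independent of the jobs. For a randomized algorithm we take the expected cost on a fixed instance. Our upper bounds have $a=0$, and our lower bounds allow any $a$.

\subsection{Our Contributions}
We allow arbitrary integer processing times, with preemption and migration. For unit jobs this is exactly the model of~\cite{CZ}. An instance has \emph{notice} $\sigma$ if every job has laxity (window length minus processing time) at least $\lambda+\sigma-1$. For unit jobs this means windows of length at least $\lambda+\sigma$.

Our main result is a deterministic online algorithm that uses exactly $\OPT$ calibrations on every instance with notice $T$ (Theorem~\ref{thm:main}). With notice $T-1\ge1$, the best deterministic ratio is already $2$, for every $\lambda$.

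For a given notice $1\le\sigma\le T$, the algorithm matches the offline optimum for calibrations of length $\sigma$. It is therefore $\lceil T/\sigma\rceil$-competitive, independently of the processing times. If $\lambda\ge T-\sigma$, no randomized algorithm does better, even on unit jobs (Theorem~\ref{thm:sigma}). Hence the best ratio for $\alpha$-long jobs that holds for all $T$ and $\lambda$ is exactly $\lceil1/\alpha\rceil$.

There are two further consequences. If all laxities are at least $\lambda$ and jobs may finish $\tau<T$ steps late, the ratio $\lceil T/(\tau+1)\rceil$ is achievable against the on-time optimum, and it is optimal when $\lambda\ge T-1$ (Corollary~\ref{cor:late}). If all laxities are at least $T-1$, the offline problem on $n$ jobs and unlimited machines can be solved exactly with $O(n^2)$ arithmetic operations (Corollary~\ref{cor:offline}).

\subsection{Related Work}
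For offline unit jobs, Bender et al.~\cite{Bender} gave the Lazy Binning algorithm, which is optimal on one machine, and a $2$-approximation on several machines. Chen et al.~\cite{CLLW} later gave a PTAS. Angel et al.~\cite{Angel} extended Lazy Binning to preemptive jobs on one machine and introduced activation times. Fineman and Sheridan~\cite{FS} approximated the non-preemptive offline problem, treating long and short windows separately.

The online problem with $\lambda=0$ is the rent minimization problem of Saha~\cite{Saha}. For unit jobs with laxity at least $\lambda$, Chen and Zhang~\cite{CZ} obtained the ratio $3(e+1)\lambda+3e+7$, and Sun, Yang and Zhang~\cite{SYZ} improved it to $6(\lambda+1)$. We know of no later work that uses the promise of $\alpha$-long windows. M\"acker et al.~\cite{Macker} studied how slack offsets setup times in a different model, where machines are rented for arbitrary durations. Table~\ref{tab} compares the online bounds.

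\begin{table}[htbp]
\centering\small
\caption{Summary: online results with activation time $\lambda$}
\label{tab}
\begin{tabular}{llll}
\toprule
Notice & Jobs & Ratio & Paper\\
\midrule
$1$ & unit & $3(e+1)\lambda+3e+7$ & \cite{CZ}\\
$1$ & unit & $6(\lambda+1)$ & \cite{SYZ}\\
$\lceil\alpha T\rceil$ & unit & $\lceil1/\alpha\rceil+1$ & \cite{CZ}\\
\midrule
$\lceil\alpha T\rceil$ & unit or preemptive & $\lceil1/\alpha\rceil$ & Theorem~\ref{thm:sigma}\\
$T$ & unit or preemptive & $1$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Several of our ingredients are borrowed. Waiting until a set of deadlines becomes tight is the principle of Lazy Binning~\cite{Bender,Angel}. Reacting only to work that is due within one calibration length is used in~\cite{CZ,SYZ}. Our placement of overflow is a cyclic form of McNaughton's wrap-around rule~\cite{McN}. Lemma~\ref{lem:cost} adapts the classical busy-interval argument for Earliest Deadline First, and Lemma~\ref{lem:burst} refines the adversary of~\cite{CZ}. What is new is a construction that meets a slot-counting lower bound exactly, never runs a job in parallel with itself, and can predict its own load $\lambda$ steps ahead.

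\subsection{Overview}
Section~\ref{Sec:Prelim} contains the model, two elementary tools and the lower bounds. Section~\ref{Sec:One} gives the optimal algorithm for $\alpha=1$. Section~\ref{Sec:Alpha} derives the results for smaller $\alpha$, and Section~\ref{Sec:Conclusion} lists what remains open.

\section{Preliminaries}
\label{Sec:Prelim}
\subsection{The Model}
All times are integers, $T\ge1$ and $\lambda\ge0$. \emph{Step} $t$ is the interval $[t,t+1)$. A calibration started at time $s-\lambda$ provides one \emph{slot} in each step of its \emph{calibrated interval} $[s,s+T)$. Any number of calibrations may overlap.

The input is a finite job set $\mathcal J$. Job $j$ has a release time $r_j\ge0$, a processing time $p_j\ge1$ and a deadline $d_j$. It must receive $p_j$ slots, in \emph{distinct} steps of its window $[r_j,d_j)$. A slot serves at most one job.

At each time $t\ge0$, an online algorithm learns all parameters of the jobs released at $t$. It may then start calibrations, and it assigns the slots of step $t$. We write $\OPT$ for the least number of calibrations in a feasible solution. An offline solution may start calibrations at negative times; our lower bounds do not use this freedom.

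\subsection{Notations and Definitions}
\begin{mydefinition}
Job $j$ is an \textbf{$\alpha$-long window job} if $d_j-r_j-p_j+1\ge\lambda+\alpha T$. For an integer $\sigma\ge1$, an instance has \textbf{notice} $\sigma$ if $d_j-r_j-p_j+1\ge\lambda+\sigma$ for all $j$.
\end{mydefinition}
For $p_j=1$ the first notion is that of~\cite{CZ}. All jobs are $\alpha$-long exactly when the instance has notice $\lceil\alpha T\rceil$.

We view job $j$ as $p_j$ \emph{units} and give the $k$-th unit the \emph{due time} $d_j-p_j+k$. In a feasible schedule, the $k$-th slot of $j$ ends by this time. Let $N(r,D)$ be the number of units that have due time at most $D$ and belong to jobs released at time $r$ or later.

\subsection{Description of the Solution}
We will describe a solution by a finite family of intervals, called \emph{runs}. Its \emph{load} $c(t)$ is the number of runs containing step $t$. The next lemma gives a condition under which calibrations supply this load with no surplus.

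\begin{lem}
\label{lem:runs}
Suppose that the left endpoints of the runs can be paired bijectively with the right endpoints so that $e-b$ is a nonnegative multiple of $T$ for each pair $(b,e)$. Then there is a set of $\frac1T\sum_tc(t)$ calibrations with exactly $c(t)$ slots in every step $t$. The number $z(t)$ of its calibrated intervals that begin at $t$ satisfies
\begin{equation}
\label{eq:z}
z(t)=c(t)-\sum_{s=t-T+1}^{t-1}z(s).
\end{equation}
\end{lem}
\begin{proof}
The load $c(t)$ is the number of left endpoints at most $t$ minus the number of right endpoints at most $t$. So the paired intervals $[b,e)$ also have load $c$. Cut each of them into intervals of length $T$. Counting the slots of step $t$ gives~\eqref{eq:z}.
\end{proof}

\subsection{Preliminary on the Optimal Solution}
Fix an optimal solution, and let $S(t)$ be the number of its slots, used or not, in the steps before time $t$. The function $S$ is nondecreasing and at most $T\cdot\OPT$. We need only two more facts about it.

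\begin{lem}
\label{lem:opt}
\textup{(a)} If $r\le D$, then $S(r)+N(r,D)\le S(D)$.

\textup{(b)} If an integer $A\le S(t)$ is not a multiple of $T$, then $A+1\le S(t+1)$.
\end{lem}
\begin{proof}
The units counted by $N(r,D)$ occupy distinct slots in $[r,D)$, which gives (a). Part (b) is clear if $A<S(t)$. If $A=S(t)$, some calibration has between $1$ and $T-1$ slots before time $t$, so it has a slot in step $t$.
\end{proof}

\subsection{Lower Bound}
The first bound is stated so that it also covers algorithms that may be late. For $w=\lambda+\sigma$, it is a bound for ordinary algorithms on instances with notice $\sigma$.

\begin{lem}
\label{lem:burst}
Let $1\le\sigma\le T$ and $1\le w\le\lambda+\sigma$. Consider unit jobs with windows of length $w$. A randomized online algorithm that completes every job within $\lambda+\sigma$ steps of its release has competitive ratio at least $k=\lceil\min\{T,w\}/\sigma\rceil$.
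\end{lem}
\begin{proof}
Divide time into $R$ phases, each made of $M$ blocks of length $2(\lambda+T)$. In each phase, choose a block independently and uniformly, and release $\min\{T,w\}$ jobs at its midpoint. One calibration serves these jobs offline, so $\OPT\le R$.

Fix the random bits of the algorithm and the choices in earlier phases. Call a block of the current phase \emph{guarded} if the algorithm starts a calibration in its first half when nothing has yet been released in the phase.

Suppose that the chosen block is unguarded, and let $\rho$ be its midpoint. All calibrations started before the block have expired by $\rho$. One started at $\rho$ or later has at most $\sigma$ slots before $\rho+\lambda+\sigma$, and it has none unless it is started inside the block. So the algorithm starts at least $k$ calibrations in this block. If instead the chosen block is the $i$-th guarded block, the algorithm starts at least $i$ calibrations in the phase.

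Thus at most $k-1$ choices let it start fewer than $k$ calibrations in the phase. Its expected total cost is at least $kR(1-(k-1)/M)$. Let $M$ and $R$ grow.
\end{proof}

For $\lambda\ge1$ and notice $\sigma<T$, this bound is at least $2$. The case $\lambda=0$ needs another instance.

\begin{lem}
\label{lem:zero}
Let $\lambda=0$ and $T\ge2$. On unit jobs with notice $T-1$, every deterministic algorithm has ratio at least $2$, and every randomized algorithm has ratio at least $2-1/T$.
\end{lem}
\begin{proof}
Use many phases of length $3T$, and measure time from the start of the current phase. Release one job with window $[T,2T)$. For some $u\in[T,2T)$, release a batch of $T-1$ jobs with window $[u+1,u+T)$. The calibrated interval $[u,u+T)$ serves all $T$ jobs. Calibrations started in other phases serve none of them.

Suppose that the algorithm starts only one calibration in the phase. Its interval contains $[u+1,u+T)$, so it begins at $u$ or $u+1$. The second option leaves only step $u+T\ge2T$ for the first job, which is too late. So the calibration is started at $u$, before the batch appears. Hence $u$ is the first time in the phase at which the algorithm would calibrate if the batch never came.

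Once the random bits and the earlier phases are fixed, at most one value of $u$ has this property. Against a deterministic algorithm, choose another value. Against a randomized one, choose $u$ uniformly.
\end{proof}

\section{Algorithm for 1-Long Window Jobs}
\label{Sec:One}
Throughout this section, until Corollary~\ref{cor:offline}, the instance has notice $T$. We first build a \emph{plan}, which assigns units to steps and ignores activation. We then show that its load is exactly that of $\OPT$ calibrations and is known $\lambda$ steps in advance.

\subsection{The Algorithm}
The plan has one \emph{main lane}, which offers at most one slot per step. Work that does not fit there goes to \emph{side runs}. Each side run has $T$ possible starting times, one in each residue class modulo $T$. We choose the one that makes Lemma~\ref{lem:runs} applicable.

The main lane has been decided up to a \emph{frontier} $F$. A \emph{counter} $A$ records the number of slots placed so far, including empty slots and side runs. Job $j$ has $q_j$ units that are not yet placed, and we put
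\[
\delta_j=d_j-q_j+1 .
\]
If $q_j>0$, this is the due time of its next unit. A released job with $q_j>0$ is first \emph{waiting}, and it may later be \emph{admitted} to a queue $\mathcal Q$. A job is discarded as soon as $q_j=0$. For integers $D\ge F$, define the queued work and the \emph{excess} by
\[
W(D)=\sum_{i\in\mathcal Q:\ d_i\le D}q_i,
\qquad
E(D)=W(D)-(D-F).
\]
All ties and loops over jobs follow the order in which the jobs were revealed.

\begin{algorithm}[htbp]
\caption{The Plan}
\label{alg:plan}
\begin{algorithmic}[1]
\STATE $F\gets0$, $A\gets0$, $\mathcal Q\gets\emptyset$
\FOR{$t=0,1,2,\dots$}
\STATE Each job $j$ released at $t$ becomes waiting, with $q_j\gets p_j$
\STATE Call \Book
\FOR{each waiting job $j$ with $\delta_j=t+T$}
\STATE Admit $j$ to $\mathcal Q$ and call \Book
\ENDFOR
\IF{$F=t$}\label{line:test}
\IF{$A$ is not a multiple of $T$}
\STATE Place a slot in step $t$ of the main lane and set $A\gets A+1$
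\STATE Give it to the job of $\mathcal Q$ with least deadline or, if $\mathcal Q=\emptyset$, to the waiting job with least $\delta$; decrease that job's $q$ by one. If there is no such job, leave the slot empty
\ENDIF
\STATE $F\gets t+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\Book, called in iteration $t$}
\begin{algorithmic}[1]
\STATE $x\gets\max_{D\ge F}E(D)$, and $D^*\gets$ the largest maximizer
\STATE $B\gets\{i\in\mathcal Q: d_i\le D^*\}$
\IF{$x>0$}
\STATE Let $j$ be the job that has just been admitted
\STATE Choose the integer $b\in[t,t+T)$ with $b+x\equiv F-A\pmod T$
\STATE Give $j$ the side run $[b,b+x)$ and the main lane in $[d_j-q_j+x,\,d_j)$
\ENDIF
\STATE Fill the remaining steps of the main lane in $[F,D^*)$ with the remaining jobs of $B$, in order of deadline
\STATE $A\gets A+W(D^*)$, $F\gets D^*$, and $q_i\gets0$ for all $i\in B$
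\end{algorithmic}
\end{algorithm}

We call line~\ref{line:test} of Algorithm~\ref{alg:plan} the \emph{test}. If $F>t$ at the test, step $t$ of the main lane has been filled by \Book, and we call it \emph{booked}. Otherwise step $t$ is \emph{free} if a slot is placed in it, and a \emph{pause} if not. The maximal intervals without pauses are the \emph{main runs}. From now on, $c$ is the load of the main runs and side runs together.

For example, take $T=3$, $\lambda=0$ and two jobs with processing time $4$ and windows $[0,6)$ and $[1,7)$. Step $0$ is a pause. Admitting the second job gives $x=2$ and $D^*=7$. That job receives the side run $[2,4)$ and the main lane in $[5,7)$, while the first job receives $[1,5)$. Step $7$ is free and empty. The runs $[1,8)$ and $[2,4)$ have the same load as the three calibrated intervals $[1,4)$, $[2,5)$ and $[5,8)$.

\subsection{The Analysis}
The frontier never decreases, and $F\ge t$ during iteration $t$. In every call of \Book\ we have $x\ge E(F)\ge0$. The first lemma shows, among other things, that $x>0$ occurs only directly after an admission, so the procedure is well defined.

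\begin{lem}
\label{lem:inv}
\textup{(a)} Except between an admission and the end of the call that follows it, $E(D)\le0$ for all $D\ge F$. In particular, all queued jobs then have deadlines greater than $F$.

\textup{(b)} At the test of iteration $t$, waiting jobs have $\delta\ge t+T+1$ and queued jobs have $\delta\le t+T$.
\end{lem}
\begin{proof}
A call of \Book\ replaces $E(D)$ by $E(D)-E(D^*)$ for all $D\ge D^*$. Since $D^*$ is the largest maximizer, afterwards $E(F)=0$ and $E(D)\le-1$ for $D>F$. This is the state at each test. A free step or a pause advances $F$ by one and raises each remaining excess by at most one. This proves (a).

At its release, job $j$ has $\delta_j\ge r_j+T$. The value $\delta_j$ never decreases, and $j$ is admitted as soon as $\delta_j=t+T$. While $j$ is queued, $\delta_j$ grows by at most one per iteration, and only after the test. This proves (b).
\end{proof}

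\begin{lem}
\label{lem:feasible}
The plan gives every job $j$ exactly $p_j$ slots, in distinct steps of its window. It places finitely many slots, and the final value of $A$ is $\sum_tc(t)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:inv}, a job served in a free step $t$ has deadline greater than $t$. A job belongs to $B$ in at most one call. If this call is in iteration $t$, the free steps of the job precede $t$, and the call gives it only steps from $t$ on. So it suffices to check each call separately.

If $x=0$, the jobs of $B$ fill $[F,D^*)$ exactly, and job $i$ ends by $F+W(d_i)\le d_i$.

Let $x>0$, and let $W'$ denote the queued work without the new job $j$. By Lemma~\ref{lem:inv}(a), $W'(D)\le D-F$ for all $D\ge F$. Hence $x\le q_j$ and $d_j\le D^*$. Put $y=q_j-x$. Since $t+T\le\delta_j$, the side run ends at
\[
b+x\le t+T-1+x\le d_j-y .
\]
So it precedes the interval $[d_j-y,d_j)$ that $j$ receives on the main lane. The total work sent to the main lane is $W(D^*)-x=D^*-F$, as required.

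If $y=0$, every other job $i\in B$ ends by $F+W'(d_i)\le d_i$. Suppose that $y>0$. Then $d_j>F$, since otherwise $E(F)\ge q_j>x$. The inequality $E(d_j)\le x$ reads
\[
F+W'(d_j)\le d_j-y .
\]
Thus $[d_j-y,d_j)$ lies in $[F,D^*)$. The other jobs $i$ with $d_i\le d_j$ all fit before this interval, and they end by $F+W'(d_i)\le d_i$. A job $i\in B$ with $d_i>d_j$ ends by
\[
F+W'(d_i)+y=d_i+E(d_i)-x\le d_i .
\]

By Lemma~\ref{lem:inv}, no job is waiting or queued at the test of iteration $\max_jd_j$, so all units are placed. At most $T-1$ free steps follow. Finally, a call increases $A$ by $(D^*-F)+x$, which is the number of slots it places.
\end{proof}

Next we show that the runs fit together into whole calibrations.

\begin{lem}
\label{lem:pair}
The main runs and side runs satisfy the hypothesis of Lemma~\ref{lem:runs}.
\end{lem}
\begin{proof}
If a side run is created in iteration $t$ for job $j$, then afterwards $F\ge d_j>t$. So step $t$ lies in a main run. Fix a main run $[u,v)$. Let $[b_1,e_1),\dots,[b_k,e_k)$ be the side runs created during it, in order of creation, and let $t_1\le\dots\le t_k$ be their iterations. Put $b_0=t_0=u$ and $e_{k+1}=v$. We pair $b_i$ with $e_{i+1}$ for $0\le i\le k$.

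Follow the residue $\varphi=(F-A)\bmod T$. At the start of iteration $u$ we have $\varphi\equiv u$, because $u=0$ or step $u-1$ is a pause. A free step leaves $\varphi$ unchanged, and a call of \Book\ subtracts $x$ from it. By the choice of $b$, the call that creates the $i$-th side run has $\varphi\equiv e_i$ before it and $\varphi\equiv b_i$ after it. Step $v$ is a pause, so iteration $v$ creates no side run, and $\varphi\equiv v$ at its test. Therefore $e_{i+1}\equiv b_i\pmod T$ for $0\le i\le k$.

Moreover $b_i<t_i+T$ and $e_{i+1}>t_i$. So $e_{i+1}-b_i$ is a multiple of $T$ greater than $-T$, and hence it is nonnegative.
\end{proof}

The following lemma is the core of the analysis: the plan never consumes slots earlier than the optimal solution does.

\begin{lem}
\label{lem:cost}
After every call of \Book\ and at the end of every iteration, $A\le S(F)$.
\end{lem}
\begin{proof}
We use induction over these moments. Initially $A=0$. A pause preserves the inequality because $S$ is nondecreasing, and a free step preserves it by Lemma~\ref{lem:opt}(b).

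Consider a call of \Book, and let $D$ be the frontier after it. Call an earlier free step \emph{loose} if its slot was left empty, or was given to a waiting job with $\delta>D$, or was given to a queued job with deadline greater than $D$. Here $\delta$ is taken just before the step.

Let $s$ be the last loose step, let $r=s+1$, and let $A_0$ be the counter at the end of iteration $s$. The frontier at that moment is $r$, so $r\le D$, and $A_0\le S(r)$ by induction. If there is no loose step, put $r=A_0=0$. Call a slot \emph{recent} if it was placed from iteration $r$ on, up to and including the present call. There are $A-A_0$ recent slots.

A recent slot comes either from a free step that is not loose, or from a call whose value of $D^*$ is at most $D$. This gives two facts:
\begin{enumerate}
\item[(i)] every recent slot holds a unit with due time at most $D$;
\item[(ii)] no recent slot is given to a queued job with deadline greater than $D$.
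\end{enumerate}

We claim that every job $k$ with a recent slot has $r_k\ge r$. Suppose not. Then the loose step $s$ exists, and $k$ was waiting or queued at the test of iteration $s$. So step $s$ served some job $i$.

\textbf{Case 1}: $i$ was waiting. Then the queue was empty, so $k$ was waiting too, and $\delta_k\ge\delta_i>D$ at that test. All units of $k$ placed later have due time greater than $D$, which contradicts (i).

\textbf{Case 2}: $i$ was queued, so $d_i>D$. If $k$ was queued too, then $d_k\ge d_i>D$, which contradicts (ii). So $k$ was waiting. By (i) and Lemma~\ref{lem:inv}(b),
\[
D\ge s+T+1 .
\]
The same lemma shows that, after step $s$ is served, $d_i-q_i+1\le s+T+1\le D$. Thus $q_i\ge d_i-D+1>0$, and $i$ remains queued. By (ii), it is still queued with the same $q_i$ after the present call. At that moment
\[
E(d_i)\ge q_i-(d_i-D)\ge1,
\]
which contradicts Lemma~\ref{lem:inv}(a).

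This proves the claim. Together with (i), it gives $A-A_0\le N(r,D)$. By Lemma~\ref{lem:opt}(a), $A\le S(r)+N(r,D)\le S(D)$.
\end{proof}

It remains to deal with activation. The plan may serve a job in the very step of its release, so the contents of a step cannot be predicted. Its load can.

\begin{lem}
\label{lem:predict}
For every $t\ge0$, the values $c(0),\dots,c(t)$ are the same for $\mathcal J$ and for $\mathcal J'=\{j\in\mathcal J:r_j\le t-\lambda\}$.
\end{lem}
\begin{proof}
Call a waiting job \emph{near} if $\delta\le t+T$, and \emph{far} otherwise. A far job never becomes near. Every job outside $\mathcal J'$ is far at its release, since $d_j-p_j+1\ge r_j+\lambda+T>t+T$.

Run the plan on both inputs through iteration $t$. We show by induction that the two executions agree on $F$, on $A$, and on the queued jobs and near jobs together with their values $q$. Releases preserve this. Only near jobs are admitted in these iterations, so the admissions and the calls of \Book\ agree. The outcomes of the tests agree as well. In a free step, if there is a queued or near job, both executions serve the same job. Otherwise each serves a far job or nothing, and both increase $A$ and $F$ by one.

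So the executions have the same pauses and create the same side runs through iteration $t$. Side runs created later begin after step $t$.
\end{proof}

\begin{thm}
\label{thm:main}
For all $T\ge1$ and $\lambda\ge0$, there is a deterministic online algorithm that schedules every instance with notice $T$ using exactly $\OPT$ calibrations.
\end{thm}
\begin{proof}
Let $c$ be the load of the plan for the whole input. By Lemmas~\ref{lem:runs} and~\ref{lem:pair}, it is supplied exactly by $z(s)\ge0$ calibrated intervals beginning at each time $s$. For $s<\lambda$ we have $c(s)=0$ by Lemma~\ref{lem:predict}, since the plan for the empty input only pauses. So $z(s)=0$ for $s<\lambda$.

At time $t$, the online algorithm simulates the plan on the jobs released so far, through iteration $t+\lambda$. By Lemma~\ref{lem:predict} and~\eqref{eq:z}, this reveals $z(t+\lambda)$, and the algorithm starts that many calibrations. It thus has exactly $c(t)$ slots in step $t$. It fills them as the plan prescribes, which is possible because the contents of step $t$ are fixed in iterations $0,\dots,t$.

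The schedule is feasible by Lemma~\ref{lem:feasible}. Its cost is the final value of $A/T$, which is at most $\OPT$ by Lemma~\ref{lem:cost}.
\end{proof}

A small change gives an efficient offline algorithm, for which $\lambda$ plays no role.

\begin{cor}
\label{cor:offline}
If $d_j-r_j-p_j\ge T-1$ for all $n$ jobs, an optimal solution can be computed with $O(n^2)$ arithmetic operations. It is described by $O(n)$ processing intervals and $O(n)$ sequences of back-to-back calibrated intervals.
\end{cor}
\begin{proof}
Run the plan, but admit every job at its release. Then $\delta_j\ge t+T$ at admission, which is what Lemma~\ref{lem:feasible} uses. No job is waiting at a test, and Lemma~\ref{lem:inv}(b) was needed only in the presence of a waiting job. So Lemmas~\ref{lem:inv}(a), \ref{lem:feasible}, \ref{lem:pair} and~\ref{lem:cost} still hold, and the solution is optimal.

We simulate the plan from event to event. The events are a release, a call with $B\ne\emptyset$, the time reaching the frontier set by such a call, a job finishing in a free step, and $A$ reaching a multiple of $T$ in a free step. Each of the first four kinds occurs at most $n$ times. So does the last, since only a call with $B\neq\emptyset$ can move $A$ off a multiple of $T$. A call with $B=\emptyset$ changes nothing.

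Between events, the plan passes through booked steps, or pauses, or makes free steps that all serve the same job or none. The excess at each queued deadline grows by one per pause and is constant in the other two cases. With $\mathcal Q$ kept sorted, the next event can therefore be found and processed with $O(n)$ operations. Each call creates $O(|B|)$ processing intervals, and Lemma~\ref{lem:pair} supplies the sequences of calibrations.
\end{proof}

\section{Algorithm for \texorpdfstring{$\alpha$}{alpha}-Long Window Jobs}
\label{Sec:Alpha}
With notice $\sigma<T$, we use only the first $\sigma$ slots of each calibration. This looks wasteful, but the lower bounds show that nothing better is possible when the activation time is large. Let $\OPT_\sigma$ be the optimum when calibrated intervals have length $\sigma$.

\begin{lem}
\label{lem:short}
Given $1\le\sigma\le T$, a deterministic online algorithm schedules every instance with notice $\sigma$ using $\OPT_\sigma\le\lceil T/\sigma\rceil\cdot\OPT$ calibrations.
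\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\sigma$ in place of $T$. The inequality holds because $\lceil T/\sigma\rceil$ intervals of length $\sigma$ cover one of length $T$.
\end{proof}

\begin{thm}
\label{thm:sigma}
For instances with a given notice $1\le\sigma\le T$, there is a deterministic $\lceil T/\sigma\rceil$-competitive algorithm. The following statements hold both for unit jobs and for preemptive jobs.
\begin{enumerate}
\item[\textup{(a)}] If $\lambda>(\lceil T/\sigma\rceil-2)\sigma$, and in particular if $\lambda\ge T-\sigma$, the optimal deterministic and randomized ratios both equal $\lceil T/\sigma\rceil$.
\item[\textup{(b)}] If $T/2\le\sigma<T$, the optimal deterministic ratio is $2$ for every $\lambda\ge0$.
\item[\textup{(c)}] For each $\alpha\in(0,1]$, there is a deterministic $\lceil1/\alpha\rceil$-competitive algorithm for $\alpha$-long window jobs. If $T$ is sufficiently large in terms of $\alpha$ and $\lambda\ge(1-\alpha)T$, no randomized algorithm has a smaller ratio.
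\end{enumerate}
\end{thm}
\begin{proof}
The upper bound is Lemma~\ref{lem:short}. Lemma~\ref{lem:burst} with $w=\lambda+\sigma$ gives the lower bound
\[
\min\{\lceil T/\sigma\rceil,\ 1+\lceil\lambda/\sigma\rceil\}.
\]
This proves (a), and also (b) for $\lambda\ge1$. For $\lambda=0$, part (b) follows from Lemma~\ref{lem:zero}, since notice $T-1$ implies notice $\sigma$.

For (c), take $\sigma=\lceil\alpha T\rceil$. Then $T/\sigma\le1/\alpha$, and $T/\sigma$ tends to $1/\alpha$ as $T$ grows. Hence $\lceil T/\sigma\rceil\le\lceil1/\alpha\rceil$, with equality for large $T$. Finally, $\lambda\ge(1-\alpha)T$ implies $\lambda\ge T-\sigma$, so (a) applies.
\end{proof}

Notice can also be bought by finishing late. This gives a trade-off for every instance that meets the basic feasibility assumption of~\cite{CZ}.

\begin{cor}
\label{cor:late}
Let $0\le\tau<T$, and assume only that $d_j-r_j\ge p_j+\lambda$ for all jobs. A deterministic online algorithm completes each job $j$ by $d_j+\tau$ using at most $\lceil T/(\tau+1)\rceil\cdot\OPT$ calibrations, where $\OPT$ refers to the original deadlines. If $\lambda\ge T-1$, no randomized algorithm achieves a smaller ratio, even on unit jobs.
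\end{cor}
\begin{proof}
Extending all deadlines by $\tau$ gives an instance with notice $\tau+1$ and does not increase the optimum. Apply Lemma~\ref{lem:short} to it. For the lower bound, apply Lemma~\ref{lem:burst} with $w=\lambda+1$ and $\sigma=\tau+1$.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
With unlimited machines and unit or preemptive jobs, one calibration length of notice beyond the activation time is exactly what an online scheduler needs in order to match the offline optimum. With a smaller notice $\sigma$, it can match the optimum for calibrations of length $\sigma$, and the resulting ratio is the best possible when $\lambda\ge T-\sigma$.

We have not determined the optimal ratio when $\sigma<T/2$ and $\lambda\le(\lceil T/\sigma\rceil-2)\sigma$. In this range $\lceil T/\sigma\rceil$ can be far from optimal, as the bound $6(\lambda+1)$ of~\cite{SYZ} shows for unit jobs. Two other questions remain: whether the same guarantees are possible when $\sigma$ is not given in advance, and what long windows are worth for non-preemptive jobs of different sizes.

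\end{document}
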